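# Limits of Parameter Learning in Mixed and Max-Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) for mixed linear regression takes the mixing proportions as input, and AMP for max-affine regression takes the intercepts. We determine how accurately any method can learn these parameters from $n$ samples, for a Gaussian design and $L$ independent Gaussian signals in dimension $p$. In both models the minimax error is of order $n^{-1/(2L)}$ when $n/p$ is a small constant, and of order $n^{-1/2}$ when $n/p$ is a large constant. A constant factor in the sample size therefore changes the exponent, although the signals are nearly orthonormal throughout.

More generally, accuracy $\varepsilon$ takes order $\min\{\varepsilon^{-2L},\,p+\varepsilon^{-2}\}$ samples for the intercepts and $\min\{p^{1-1/L}\varepsilon^{-2},\,p+\varepsilon^{-2}\}$ samples for the proportions. The lower bounds are information-theoretic. They follow from a total variation bound that holds for every permutation-invariant matrix generalized linear model, including noiseless ones.

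**Keywords:** Approximate Message Passing, Mixed Linear Regression, Max-Affine Regression, Minimax Lower Bounds, Cavity Method

## 1 Introduction

We ask how accurately the scalar parameters of a regression model with several high-dimensional signals can be learned. Fix $L\ge2$, and let $\beta^{(1)},\dots,\beta^{(L)}\in\mathbb R^p$ be the columns of $B$. We observe features $x_i\in\mathbb R^p$ and responses
$$Y_i=q(B^\top x_i+b,\;c_i,\;\omega_i),\qquad i\in[n].\tag{1}$$
Here $b\in\mathbb R^L$ contains the intercepts, $c_i$ is a hidden one-hot label with $\mathbb P(c_i=e_l)=\alpha_l$, and $\omega_i$ is noise. This is the matrix generalized linear model (matrix GLM) of Tan and Venkataramanan (2023), with the parameter $\theta=(b,\alpha)$ made explicit. Our goal is to estimate $\theta$ when $B$ is unknown.

### 1.1 Mixed Linear Regression

In mixed linear regression (MLR) we have $b=0$ and
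$$Y_i=\sum_{l=1}^L c_{il}\,x_i^\top\beta^{(l)}+\omega_i .\tag{2}$$
The unknown parameter is $\alpha$. If the signals have equal norms, the law of $Y_i$ does not depend on $\alpha$, so an estimator has to use the features.

### 1.2 Max-Affine Regression

In max-affine regression (MAR) the label plays no role, and
$$Y_i=\max_{l\in[L]}\big\{x_i^\top\beta^{(l)}+b_l\big\}+\omega_i .\tag{3}$$
The unknown parameter is $b$. The responses alone carry information about it, and the question is how much the features add.

### 1.3 Approximate Message Passing

The optimal AMP denoisers of Tan and Venkataramanan depend on $\theta$. For MLR, they study numerically the effect of supplying a wrong proportion. For MAR, they learn the intercepts by combining AMP with expectation-maximization (EM-AMP), without an error guarantee. They also report that signal estimation is hard when the signals have the same prior and the proportions or intercepts are equal. Our lower bounds are proved near this hard case, and they limit every possible replacement for the parameter-learning step.

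### 1.4 Main Contributions

Theorem 2 gives the following minimax errors, up to relabeling and constant factors. Here $0<\delta_-<\delta_+$ are constants.

| | $n\le\delta_-p$ | $n\ge\delta_+p$ |
|---|---|---|
| MAR intercepts | $n^{-1/(2L)}$ | $n^{-1/2}$ |
| MLR proportions | $\min\{1,\ p^{(L-1)/(2L)}n^{-1/2}\}$ | $n^{-1/2}$ |

For $n\le\delta_-p$, the optimal rate for the intercepts is attained by an estimator that discards the features. In this regime neither EM-AMP nor any other use of the features can improve on it by more than a constant factor. For the proportions, the rate shows that $p^{1-1/L}$ samples are necessary and sufficient for a small constant error.

Both lower bounds come from Theorem 1. It bounds the distance between the data distributions of two parameters that agree on all symmetric polynomials of degree less than $L$.

**Technical Ideas.** A standard approach would compare both hypotheses with the model in which the parameters are exactly equal. This cannot work for $L\ge3$. When $n\asymp p$, a perturbation much larger than $n^{-1/4}$ is already detectable through its sum of squares. We must compare two planted models that are both far from the symmetric one.

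We do so one sample at a time. First, we show that the predictive law of a new sample is within $O(1/p)$, in Kullback–Leibler divergence, of a law computed by a leave-one-out analogue of Bayes-optimal AMP. An error of $o(1)$ would not suffice, since $n$ errors are added. Second, the computed law is a smooth symmetric function of $\theta$, so its Taylor terms of degree less than $L$ agree under the two hypotheses. For the proportions, a further expansion in the strength of the messages gains a factor $(n/p)^{L-1}$.

The first part uses the cavity induction and Gaussian interpolation of Talagrand (2011). Deducing the Gaussianity of a new projection from the concentration of overlaps follows Reeves (2017) and Reeves and Pfister (2019).

### 1.5 Other related work

**Parameter learning in high dimensions.** Vila and Schniter (2013) combined EM with AMP, and Kamilov et al. (2014) proved consistency of adaptive AMP under identifiability conditions. With one signal, quantities such as the signal strength can be estimated at rate $n^{-1/2}$ when $n\asymp p$ (Dicker, 2014; Kong and Valiant, 2018; Chen et al., 2024). For $L=2$, our small-sample MLR estimator is a version of their quadratic statistic. Lee and Deb (2026) and Fan et al. (2026) estimate the prior in linear regression, the latter with sublinear sample sizes and a moment-matching lower bound. The guarantees of Yi et al. (2016) for MLR and Ghosh et al. (2022) for MAR estimate $\theta$ together with $B$, and need $n$ at least of order $p$.

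**Slow rates and planted alternatives.** Moment matching gives slow rates for finite mixtures whose components collide (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). It also governs orbit recovery and related models at low signal strength (Bandeira et al., 2023; Balanov et al., 2026). Here the components are well separated and the noise may be zero. Rush et al. (2023) and Skeja et al. (2026) compare pairs of planted models in other problems, with lower bounds against low-degree tests. Our bound applies to all tests.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and a dot for the corresponding inner product. The $\mathcal N(0,V)$ density is $\phi_V$, and $\phi,\Phi$ are the standard normal density and distribution function. The letter $\Pi$ denotes an $L\times L$ permutation matrix. For $a,a'\in\mathbb R^L$, let
$$\operatorname{dist}(a,a')=\min_\Pi|a-\Pi a'|,\qquad \pi_k(a)=\sum_l a_l^k .$$

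### 2.1 Model assumptions

**(A1)** The features are $x_i\sim\mathcal N(0,I_p)$ and the entries of $B$ are $\mathcal N(0,1/p)$. These variables, the labels and the noise variables are all independent. In (2) and (3), $\omega_i\sim\mathcal N(0,\sigma^2)$ with $\sigma$ known.

**(A2)** For every $\Pi$, we have $q(\Pi s,\Pi c,\omega)=q(s,c,\omega)$.

Assumption (A2) holds for MLR, MAR and mixed GLMs. No smoothness of $q$ is required. Our scaling differs from that of Tan and Venkataramanan by multiplying the responses, intercepts and noise in (2)–(3) by $\sqrt\delta$, where $\delta=n/p$.

The parameter set is
$$\Theta=\Big\{(b,\alpha):\ |b|\le1,\ \textstyle\sum_l\alpha_l=1,\ \min_l\alpha_l\ge\frac1{2L}\Big\},$$
with center $\theta_0=(0,\mathbf 1/L)$. Put $\Pi\theta=(\Pi b,\Pi\alpha)$. Let $\mathbb P_\theta$ be the law of $(x_i,Y_i)_{i\le n}$, with $B$ integrated out.

The minimax error $\mathcal R_{\rm MAR}(n,p)$ is the infimum of those $\varepsilon$ for which some estimator satisfies $\mathbb P_\theta(\operatorname{dist}(\hat b,b)\le\varepsilon)\ge3/4$ for all admissible $b$. We define $\mathcal R_{\rm MLR}(n,p)$ in the same way for $\alpha$.

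## 3 Limits for the Matrix GLM

**Main result.** Call $\theta,\theta'$ *matched* if $f(\theta)=f(\theta')$ for every permutation-invariant polynomial $f$ of degree less than $L$.

**Theorem 1.** *Assume (A1) and (A2). Let $\theta,\theta'\in\Theta$ be matched and within distance $\varepsilon$ of $\theta_0$. There is a constant $C$, depending only on $L$, such that for all $n,p$,*
$$\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})^2\le C\Big(\frac np+n\varepsilon^{2L}\Big).\tag{4}$$
*If both intercept vectors are zero, then*
$$\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})^2\le C\Big(\frac np+\frac{n^L}{p^{L-1}}\,\varepsilon^{2L}\Big).\tag{5}$$

We prove this in Section 4.1.

**Minimax rates.** The next result shows that Theorem 1 yields the correct rates.

**Theorem 2.** *Fix $L\ge2$ and $\sigma\ge0$. There are constants $0<\delta_-<\delta_+$ and $p_0$ such that the following holds for $p\ge p_0$, with all constants depending only on $L$ and $\sigma$.*

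*1) If $n\le\delta_-p$, then*
$$\mathcal R_{\rm MAR}\asymp n^{-1/(2L)},\qquad \mathcal R_{\rm MLR}\asymp\min\big\{1,\ p^{(L-1)/(2L)}n^{-1/2}\big\}.$$
*The upper bounds hold for all $n\le\delta_+p$. For MLR one can take $\delta_-=c_L(1+\sigma^2)$.*

*2) If $n\ge\delta_+p$, then both errors are $O(n^{-1/2})$. For every $n$, both are at least of order $n^{-1/2}$, provided $\sigma>0$ in the case of MAR.*

The proof is in Section 4.2. For MLR, the slow regime contains any given $\delta$ once the noise is large enough. Inverting the rates gives the sample complexity.

**Corollary 3.** *Let $\sigma>0$, $p\ge p_0$, and let $\varepsilon$ be below a small constant. The least sample size giving error $\varepsilon$ is of order*
$$\min\{\varepsilon^{-2L},\ p+\varepsilon^{-2}\}\ \text{ for MAR},\qquad \min\{p^{1-1/L}\varepsilon^{-2},\ p+\varepsilon^{-2}\}\ \text{ for MLR}.$$

We do not locate the change of exponent within $[\delta_-,\delta_+]$. A natural candidate is the statistical specialization threshold, at which individual signals first become distinguishable (Aubin et al., 2018; Defilippis et al., 2026). Whether it occurs there remains open.

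## 4 Proofs

### 4.1 Proof of Theorem 1

We choose a small $\eta=\eta(L)$ and then a small $\delta_0=\delta_0(L)$. We may assume $\delta=n/p\le\delta_0$, since otherwise the theorem holds by enlarging $C$. In particular, $p\ge1/\delta_0$ is large. Until the last line of the proof, constants $C,c$ do not depend on $\delta_0$.

**Revealing the unordered list.** Let $z_i=B^\top x_i$, draw independent uniform permutations $\Pi_i$, and set
$$O_i=(o_i,\tilde c_i)=\big(\Pi_i(z_i+b),\ \Pi_ic_i\big).$$
By (A2), $Y_i=q(o_i,\tilde c_i,\omega_i)$. It therefore suffices to prove the theorem when $(x_i,O_i)_{i\le n}$ is observed.

Suppose $S\sim\mathcal N(\mu,V)$ and an independent label with law $\alpha$ are permuted in this way. The density of the result $O=(o,\tilde c)$, and the conditional mean of $S$, are
$$\Lambda(O;\mu,V,\alpha)=\frac1{L!}\sum_\Pi\phi_V(\Pi o-\mu)\,\alpha^\top\Pi\tilde c,\qquad 
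\psi(O;\mu,V,\alpha)=\frac{\sum_\Pi (\Pi o)\,\phi_V(\Pi o-\mu)\,\alpha^\top\Pi\tilde c}{L!\,\Lambda(O;\mu,V,\alpha)} .$$
Integrals over $O$ include the sum over $\tilde c$. We use three properties.

- **(P1)** $|\psi|\le|o|$.
- **(P2)** Replacing $(\mu,V,\alpha)$ by $(\Pi\mu,\Pi V\Pi^\top,\Pi\alpha)$ preserves $\Lambda$ and changes $\psi$ to $\Pi\psi$.
- **(P3)** For $\frac12I\preceq V\preceq2I$ and $\alpha$ as in $\Theta$, each derivative of $\psi$ or $\log\Lambda$ in $(\mu,V,\alpha)$, of a fixed order, is bounded by $C(1+|o|+|\mu|)^C$.

Property (P3) holds because these derivatives are polynomials in $o$, the normalized weights of the permutations, and the derivatives of the unnormalized log-weights.

**The posterior.** Fix the true parameter $\theta\in\Theta$. For $T\subseteq[n]$ with $|T|=k$, let $D_T=(x_i,O_i)_{i\in T}$. Let $X_T$ and $Z_T$ have rows $x_i^\top$ and $z_i^\top$. Write $X_T^+$ for the pseudoinverse and $P_T=X_T^+X_T$. Then
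$$A_T:=P_TB=X_T^+Z_T .$$
Given $D_T$, the matrix $(I-P_T)B$ keeps its Gaussian prior law and is independent of $A_T$. Hence
$$m_T:=\mathbb E[B\mid D_T]=\mathbb E[A_T\mid D_T]=X_T^+\,\mathbb E[Z_T\mid D_T].\tag{6}$$
Since $pA_T^\top A_T$ is a Wishart matrix with $k$ degrees of freedom,
$$\mathbb E\,\big|A_T^\top A_T-\tfrac kpI\big|^2\le C/p.\tag{7}$$

Let $\mathcal E_T$ be the observable event
$$s_{\min}(X_T)^2\ge p/2,\qquad\sum_{i\in T}(1+|o_i|)^2\le\eta^2p/2 ,$$
which holds by convention when $T$ is empty. Since $|z_i|\le1+|o_i|$, on $\mathcal E_T$ every point in the posterior support satisfies $|A_T|\le\eta$.

**Adding one sample.** Let $T'=T\cup\{i\}$ with $i\notin T$, and abbreviate $(x,z,O)=(x_i,z_i,O_i)$ and $m=m_T$. The bracket $\langle\cdot\rangle$ averages over independent draws $A,A_1,A_2,\dots$ from the posterior of $A_T$ given $D_T$. Define
$$\tilde A=A-m,\quad u=m^\top x,\quad w=\tilde A^\top x,\quad \tau=\frac{|(I-P_T)x|^2}p,\quad V_0=\langle\tilde A^\top\tilde A\rangle,\quad V=\tau I+V_0 .$$
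Given $D_T$, $x$ and $A_T=A$, we have $z\sim\mathcal N(u+w,\tau I)$. The variable $\tau\sim\chi^2_{p-k}/p$ is independent of $(D_T,P_Tx)$, and $u,w$ depend on $x$ only through $P_Tx$.

Let $\mathcal G=\mathcal E_T\cap\{|\tau-1|\le\eta^2\}$. The standard tail bounds for $\chi^2$ variables and for the extreme singular values of $X_T$ and $B$ give, for small $\delta_0$,
$$\mathbb P(\mathcal E_T^c)\le Ce^{-cp},\qquad\mathbb P(\mathcal G^c)\le Ce^{-cp}.\tag{8}$$

The predictive density of $O$ given $(D_T,x)$, and its Gaussian approximation, are
$$P=\langle\Lambda(O;b+u+w,\tau I,\alpha)\rangle,\qquad G=\Lambda(O;b+u,V,\alpha).$$
Set
$$r(w)=\Lambda(O;b+u+w,\tau I,\alpha)/G,\qquad \bar r=\langle r(w)\rangle=P/G,$$
$$\bar z(w)=\psi(O;b+u+w,\tau I,\alpha)-b,\qquad z_G=\psi(O;b+u,V,\alpha)-b .$$
By Bayes' rule, $\mathbb E[z\mid D_{T'}]=\langle r\bar z\rangle/\bar r$. By Gaussian convolution, for fixed $(u,O)$,
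$$\mathbb E_{w\sim\mathcal N(0,V_0)}[r(w)-1]=0,\qquad \mathbb E_{w\sim\mathcal N(0,V_0)}\big[r(w)(\bar z(w)-z_G)\big]=0.\tag{9}$$

Write $\mathsf G[F]=\mathbb E_{P_Tx}\int F\,G\,dO$, with $D_T$, $\tau$ and the replicas held fixed. For four replicas, $(u,w_1,\dots,w_4)$ is centered Gaussian. Its covariance $\Gamma$ is the Gram matrix of $(m,\tilde A_1,\dots,\tilde A_4)$, and
$$\bar\Gamma:=\langle\Gamma\rangle=\operatorname{diag}(m^\top m,V_0,V_0,V_0,V_0).$$
Moreover $\langle|\Gamma-\bar\Gamma|^2\rangle\le C\Delta$, where
$$\Delta=\langle|\tilde A_1^\top\tilde A_2|^2\rangle+\langle|m^\top\tilde A|^2\rangle+\langle|\tilde A^\top\tilde A-V_0|^2\rangle .$$

Call $F$ *admissible* if it is a polynomial in $\tau^{-1}$, the $r(w_a)^{\pm1}$, and the entries of $o,u,z_G,w_a,\bar z(w_a)$ for $a\le4$, with total degree at most 20 in the $r(w_a)^{\pm1}$. Only finitely many such polynomials, determined by $L$, are used below.

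**Lemma 4.** *For small enough $\eta$, each of these polynomials satisfies $\mathsf G[F]=\Psi_F(\Gamma)$ on $\mathcal G$, where*
$$|\Psi_F(\Gamma)|\le C,\qquad|\Psi_F(\Gamma)-\Psi_F(\bar\Gamma)|\le C|\Gamma-\bar\Gamma|,\qquad|\langle\Psi_F(\Gamma)\rangle-\Psi_F(\bar\Gamma)|\le C\Delta .$$
*Here $\Psi_F(\bar\Gamma)$ is the same integral with $u,w_1,\dots,w_4$ independent and $w_a\sim\mathcal N(0,V_0)$.*

*Proof.* On $\mathcal G$, both $\tau I$ and $V$ are within $2\eta^2$ of $I$ in operator norm. For $s=\Pi o-b-u$,
$$\big|\log\phi_{\tau I}(s-w)-\log\phi_V(s)\big|\le C\big(1+\eta^2|s|^2+|s||w|+|w|^2\big).$$
For all small $\eta$, and with $C$ independent of $\eta$, it follows that
$$|\log r(w)|\le\frac{|o|^2}{100}+C(1+|u|^2+|w|^2),\qquad G\le e^{-|o|^2/4+C(1+|u|^2)} .$$
Let $y=(u,w_1,\dots,w_4)$ and $h(y)=\int FG\,dO$. Since $20/100<1/4$, these bounds and (P3) show that $h$ and its derivatives up to order four are at most $Ke^{K|y|^2}$. Here $K$ is independent of $\eta$.

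Define $\Psi_F(\Gamma)=\mathbb E_{y\sim\mathcal N(0,\Gamma)}h(y)$. On the segment $\Gamma_t=\bar\Gamma+t(\Gamma-\bar\Gamma)$ we have $\operatorname{tr}\Gamma_t\le17\eta^2$. Choose $\eta$ so that $17\eta^2K\le1/4$; then $\mathbb Ee^{K|y|^2}\le C$ on this segment. Gaussian interpolation, which allows singular covariances, gives
$$\frac d{dt}\Psi_F(\Gamma_t)=\tfrac12(\Gamma-\bar\Gamma)\cdot\mathbb E_{\Gamma_t}\nabla^2h .$$
Applying it twice bounds the first two derivatives by $C|\Gamma-\bar\Gamma|$ and $C|\Gamma-\bar\Gamma|^2$. The last claim follows from Taylor's theorem, since the linear term has zero bracket average. $\square$

**Lemma 5.** *On $\mathcal G$,*
$$\mathsf G\big[(1+|o|^2)(\bar r-1)^2\big]\le C\Delta,\qquad \mathsf G\big[\bar r\,|\mathbb E[z\mid D_{T'}]-z_G|^2\big]\le C\Delta .$$

*Proof.* Write $r_a=r(w_a)$ and $\bar z_a=\bar z(w_a)$. Apply Lemma 4 to
$$(1+|o|^2)(r_1-1)(r_2-1)\quad\text{and}\quad r_1r_2\,(\bar z_1-z_G)\cdot(\bar z_2-z_G).$$
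In both cases $\Psi_F(\bar\Gamma)=0$ by (9). This gives the first claim, and also $\mathsf G[|W|^2]\le C\Delta$ for $W=\langle r(\bar z-z_G)\rangle$.

The second integrand equals $|W|^2/\bar r$. If $\bar r\ge1/2$, it is at most $2|W|^2$. If $\bar r<1/2$, then (P1) bounds it by $4|o|^2\bar r\le8|o|^2(\bar r-1)^2$. $\square$

**Lemma 6.** *For small enough $\delta_0$, we have $\mathbb E\Delta\le C/p$ for all $T$.*

*Proof.* Let $f=A_1^\top A_2-m^\top m$ and $v_k=\mathbb E\langle|f|^2\rangle$. The three terms in $f=\tilde A_1^\top\tilde A_2+m^\top\tilde A_2+\tilde A_1^\top m$ are orthogonal, so
$$\langle|f|^2\rangle=\langle|\tilde A_1^\top\tilde A_2|^2\rangle+2\langle|m^\top\tilde A|^2\rangle\le2\Delta .$$
The identity $\tilde A^\top\tilde A=A^\top A-m^\top\tilde A-\tilde A^\top m-m^\top m$ and (7) give $\mathbb E\Delta\le C(v_k+1/p)$. Since $v_0=0$, it suffices to prove
$$v_{k+1}\le C\delta_0(v_k+1/p).\tag{10}$$

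Draw $B_1,\dots,B_4$ independently from the posterior given $D_{T'}$. Each pair $(B_a,D_{T'})$ has the law of $(B,D_{T'})$. Put
$$x_\perp=(I-P_T)x,\quad A_a=P_TB_a,\quad \xi_a=B_a^\top x_\perp/\sqrt\tau,\quad Q_{ab}=B_a^\top P_{T'}B_b .$$
Since $P_{T'}=P_T+x_\perp x_\perp^\top/(p\tau)$,
$$Q_{12}=m^\top m+f+\xi_1\xi_2^\top/p.\tag{11}$$
The $i$th column of $X_{T'}^+$ is $x_\perp/(p\tau)$. Hence $Q_{12}=B_1^\top X_{T'}^+X_{T'}B_2$ is a sum of $k+1$ exchangeable terms, of which the $i$th is $U_{12}/p$, where $U_{12}=\tau^{-1/2}\xi_1(B_2^\top x)^\top$. Therefore
$$v_{k+1}=\mathbb E[(Q_{12}-Q_{34})\cdot Q_{12}]=\frac{k+1}p\,\mathbb E[(U_{12}-U_{34})\cdot Q_{12}].$$

Substitute (11). The term $m^\top m$ contributes zero by symmetry of the replicas. The variables $\xi_a$, $B_a^\top x$, $f$ and $\tau^{-1}$ have bounded moments of every fixed order for large $p$. So the last term in (11) contributes $O(1/p)$ to the expectation. By (8), restricting the remaining term to $\mathcal G$ costs another $O(1/p)$.

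On $\mathcal G$, condition on $(D_T,\tau)$. The new sample reweights each replica by $r_a/\bar r$, and $O$ has density $\bar rG$. The remaining term is thus
$$J=\mathsf G\big[\bar r^{-3}\langle F\cdot f\rangle\big],\qquad F=\frac{r_1r_2r_3r_4}{\tau}\Big[(\bar z_1-u-w_1)\bar z_2^\top-(\bar z_3-u-w_3)\bar z_4^\top\Big].$$
Let $J_0=\mathsf G[\langle F\cdot f\rangle]=\langle\Psi_F(\Gamma)\cdot f\rangle$, with $\Psi_F$ defined entrywise. By symmetry $\Psi_F(\bar\Gamma)=0$, so Lemma 4 gives
$$|J_0|\le C\langle|\Gamma-\bar\Gamma|\,|f|\rangle\le C\Delta.$$
Next, $|\bar r^{-3}-1|\le3|\bar r-1|(1+\bar r^{-3})$. The inequalities of Hölder and Jensen yield
$$|J-J_0|\le C\langle|f|^2\rangle^{1/2}\;\mathsf G[(\bar r-1)^2]^{1/2}\;\mathsf G[1+\langle r^{-12}\rangle]^{1/4}\;\mathsf G[\langle|F|^4\rangle]^{1/4}\le C\Delta ,$$
by Lemmas 4 and 5. This proves (10). $\square$

**A leave-one-out recursion.** For any $\vartheta=(b,\alpha)\in\Theta$ and $t\in[0,1]$, define $p\times L$ matrices by $M_\emptyset=0$ and
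$$M_T(\vartheta,t)=t\,\mathbf 1_{\mathcal E_T}\,X_T^+\big[g_{T,i}^\top\big]_{i\in T},\tag{12}$$
where
$$g_{T,i}=\psi(O_i;\,b+M^\top x_i,\,I-M^\top M,\,\alpha)-b,\qquad M=M_{T\setminus i}(\vartheta,t).$$
The recursion is only a proof device. Its nonlinearity is the conditional mean that appears in the Bayes-optimal AMP denoiser.

By (P1), $|M_T|\le\eta$ always. The columns of $M_T$ lie in the row space of $X_T$. The event $\mathcal E_T$ does not depend on $\vartheta$, so $M_T$ is smooth in $(\vartheta,t)$. By (P2) and induction, $M_T(\Pi\vartheta,t)=M_T(\vartheta,t)\Pi^\top$. Consequently
$$\lambda(\vartheta,t):=\log\Lambda(O;\,b+M_T^\top x,\,I-M_T^\top M_T,\,\alpha)$$
satisfies
$$\lambda(\Pi\vartheta,t)=\lambda(\vartheta,t).\tag{13}$$

In the next two lemmas, $\mathbb E^\circ$ denotes an expectation restricted to $\mathcal G$. The pair $(D_T,x)$ has its true law, and $O$ is drawn from any one of the densities $P$, $G$ or $e^{\lambda(\vartheta,1)}$ with $\vartheta\in\Theta$. In each case, the conditional moments of $|o|$ given $(D_T,\tau)$ are bounded by constants on $\mathcal G$.

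**Lemma 7.** *For small enough $\delta_0$ and true parameter $\theta$,*
$$\mathbb E|m_T-M_T(\theta,1)|^2\le C/p,\qquad \mathbb E^\circ|\log G-\lambda(\theta,1)|^2\le C/p .$$

*Proof.* Write $M=M_T(\theta,1)$ and $d_k=\mathbb E|m-M|^2$. We have
$$V-(I-m^\top m)=(\tau-1+\tfrac kp)I+\langle A^\top A\rangle-\tfrac kpI.$$
This matrix is determined by $(D_T,\tau)$ and has mean square at most $C/p$ by (7). Also $|m^\top m-M^\top M|\le2\eta|m-M|$. Given $(D_T,\tau)$, the vector $(m-M)^\top x$ is Gaussian with mean square $|m-M|^2$.

Let $H$ be $\psi$ or $\log\Lambda$. The mean value theorem, (P3), and conditional Cauchy–Schwarz give
$$\mathbb E^\circ\big|H(O;b+u,V,\alpha)-H(O;b+M^\top x,I-M^\top M,\alpha)\big|^2\le C(d_k+1/p).\tag{14}$$
On $\mathcal E_{T'}$ we have $\|X_{T'}^+\|_{\rm op}^2\le2/p$. Comparing (6) with (12), and using exchangeability and (8),
$$d_{k+1}\le2\delta_0\,\mathbb E\big|\mathbb E[z\mid D_{T'}]-g_{T',i}\big|^2+Ce^{-cp}.$$
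On $\mathcal G^c$ the difference inside is at most $2|o|$. On $\mathcal G$, insert $z_G$ and apply Lemmas 5 and 6 and (14). This gives $d_{k+1}\le C\delta_0d_k+C/p$. Since $d_0=0$, we obtain $d_k\le C/p$. The second claim is (14) with $H=\log\Lambda$. $\square$

Let $\kappa=(\delta_0/\delta)^{1/2}\ge1$. For a multi-index $\nu$, let $\mathsf D^\nu$ be the corresponding derivative in $(\vartheta,t)$, with each $\partial_t$ replaced by $\kappa\partial_t$. The coordinates of $\alpha$ are differentiated as free variables, and $|\nu|$ denotes the order.

**Lemma 8.** *For small enough $\delta_0$, any true parameter, any $(\vartheta,t)\in\Theta\times[0,1]$ and $1\le|\nu|\le2L$,*
$$\mathbb E^\circ|\mathsf D^\nu\lambda(\vartheta,t)|^2\le C.$$

*Proof.* Fix $(\vartheta,t)$ and set
$$N_T=\max_{1\le|\nu|\le2L}|\mathsf D^\nu M_T|^{1/|\nu|},\qquad \gamma_\nu=\frac{(\mathsf D^\nu M_T)^\top x}{|\mathsf D^\nu M_T|},$$
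with $0/0=0$. Each of $\mathsf D^\nu(b+M_T^\top x)$, $\mathsf D^\nu(M_T^\top M_T)$ and $\mathsf D^\nu\alpha$ is bounded by $C(1+|\gamma_\nu|)(1+N_T)^{|\nu|}$. In each term of the higher-order chain rule, the orders of these factors add up to the total order. Thus (P1) and (P3) give
$$|\mathsf D^\nu g_{T',i}|,\ |\mathsf D^\nu\lambda|\le\zeta_i\,(1+N_T)^{|\nu|},\qquad \zeta_i=C\Big(1+|o|+|M_T^\top x|+\sum_{\nu'}|\gamma_{\nu'}|\Big)^C.\tag{15}$$
The bound on $g_{T',i}$ includes $\nu=0$.

On $\mathcal E_T$, the conditional moments of $\zeta_i$ given $D_T$ are bounded. Off $\mathcal E_T$, we have $M_T\equiv0$, $N_T=0$ and $\zeta_i=C(1+|o|)^C$, whose unconditional moments are bounded.

Differentiate (12). A derivative falling on the prefactor $t$ produces a factor $\kappa$, and $(k+1)\kappa^2/p\le\delta_0$. Hence
$$|\mathsf D^\nu M_{T'}|^2\le\frac{C\delta_0}{k+1}\sum_{j\in T'}\zeta_j^2\,(1+N_{T'\setminus j})^{2|\nu|}.$$
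Raise this to the power $2L/|\nu|\ge1$, apply Jensen's inequality, and sum over $\nu$. By exchangeability,
$$\mathbb EN_{T'}^{4L}\le C\delta_0\big(1+\mathbb EN_T^{4L}\big).$$
Induction gives $\mathbb EN_T^{4L}\le1$. Under $\mathbb E^\circ$, the conditional moments of $\zeta_i$ are also bounded, so the claim follows from (15). $\square$

**Lemma 9.** *If $\theta,\theta'$ are matched and have zero intercepts, then*
$$\partial_t^j\lambda(\theta,0)=\partial_t^j\lambda(\theta',0),\qquad 0\le j\le L-2.$$

*Proof.* Fix the data. Let $\mathcal F$ be the permutation-invariant set of all $\alpha$ for which $(0,\alpha)\in\Theta$ is matched with $\theta$. Say that a function of $(\alpha,t)$ has *type $s$* if, for each $j\le L-2$, its Taylor coefficient of $t^j$ agrees on $\mathcal F$ with a polynomial in $\alpha$ of degree at most $j+s$.

Suppose that $M=M_T$ has type 0. Since $M=0$ at $t=0$, every smooth function of $M$ alone has type 0. This includes $\phi_{I-M^\top M}(\Pi o-M^\top x)$. Therefore $\Lambda$ and $\Lambda\psi$, evaluated as in the definition of $\lambda$, have type 1.

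The coefficients of $\Lambda$ up to $t^{L-2}$ thus agree on $\mathcal F$ with polynomials of degree less than $L$. By (13), averaging these polynomials over permutations does not change their values on $\mathcal F$. They are therefore constant on $\mathcal F$. The constant term of $\Lambda$ is positive, so the coefficients of $1/\Lambda$ and $\log\Lambda$ up to $t^{L-2}$ are constant on $\mathcal F$ too. This is the claim for $T$.

It also shows that $\psi$ has type 1, and hence that $t\psi$ has type 0. By (12) and induction on $|T|$, every $M_T$ has type 0. $\square$

**Comparing the two hypotheses.** By (13), the Taylor polynomial of degree $L-1$ of $\partial_t^j\lambda(\cdot,t)$ at $\theta_0$ is permutation-invariant. It takes the same value at $\theta$ and $\theta'$. The integral form of the remainder and Lemma 8 then give
$$\mathbb E^\circ\big|\partial_t^j\lambda(\theta,t)-\partial_t^j\lambda(\theta',t)\big|^2\le C\kappa^{-2j}\varepsilon^{2L},\qquad 0\le j\le L-1.$$
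In general, use $j=0$ and $t=1$. When the intercepts vanish, expand $\lambda(\theta,t)-\lambda(\theta',t)$ at $t=0$, use Lemma 9, and bound the remainder with $j=L-1$. In the two cases,
$$\mathbb E^\circ|\lambda(\theta,1)-\lambda(\theta',1)|^2\le C\rho,\qquad \rho=\varepsilon^{2L}\quad\text{or}\quad\rho=(\delta/\delta_0)^{L-1}\varepsilon^{2L},\tag{16}$$
respectively. This holds whichever of the two parameters is true.

Take $G_*=e^{\lambda(\theta,1)}$ as a common predictor. Under either hypothesis, let $P,G$ be its own densities and set $\ell=\log(G/G_*)$. We have
$$\mathrm{KL}(P\|G)\le\int G(\bar r-1)^2,\qquad\int(P-G)\ell\le\tfrac12\int G(\bar r-1)^2+\tfrac12\int G\ell^2,$$
and
$$\int G\ell=\int G(\ell+e^{-\ell}-1)\le\tfrac12\int(G+G_*)\ell^2 .$$
The three left sides sum to $\mathrm{KL}(P\|G_*)$. Lemmas 5–7 and (16) imply, under either hypothesis,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(P\|G_*)\big]\le C(1/p+\rho).\tag{17}$$

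Now let the parameter $\boldsymbol\theta$ be uniform on $\{\theta,\theta'\}$. By the chain rule,
$$I(\boldsymbol\theta;D_{[n]})=\sum_{k=0}^{n-1}I(\boldsymbol\theta;O_{k+1}\mid D_{[k]},x_{k+1}).$$
For each value of the conditioning variables, the information is at most $\log2$. It is also at most the posterior average of $\mathrm{KL}(P\|G_*)$. The event $\mathcal G$ is determined by these variables, so we may use the first bound on $\mathcal G^c$ and the second on $\mathcal G$. Pinsker's inequality, (8) and (17) give
$$\tfrac12\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})^2\le I(\boldsymbol\theta;D_{[n]})\le Cn(1/p+\rho).$$
Since $\delta_0$ depends only on $L$, this proves (4) and (5). $\square$

### 4.2 Proof of Theorem 2

Constants may now depend on $\sigma$.

**Lower bounds.** Let $a_l=\cos(2\pi l/L)$ and $a'_l=\cos((2l+1)\pi/L)$. For $k<L$, the sum $\sum_l\cos^k(t+2\pi l/L)$ does not depend on $t$. Hence $a$ and $a'$ agree on all symmetric polynomials of degree less than $L$. Both sum to zero. Comparing their largest entries gives $\operatorname{dist}(a,a')\ge1-\cos(\pi/L)$.

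Perturb $\theta_0$ by $\varepsilon a/\sqrt L$ or by $\varepsilon a'/\sqrt L$. For MAR, perturb $b$ and take $\varepsilon=cn^{-1/(2L)}$. For MLR, perturb $\alpha$ and take $\varepsilon=c\min\{1,p^{(L-1)/(2L)}n^{-1/2}\}$. If $c$ and $n/p$ are small, Theorem 1 bounds the total variation by $1/8$. No estimator can then be within a third of the separation with probability $3/4$ under both parameters.

To obtain $\delta_-=c_L(1+\sigma^2)$ for MLR, we may assume $\sigma^2\ge2$. Let $h=\lfloor\sigma^2p\rfloor$ and start from noiseless MLR in dimension $p+h$. Multiply the responses by $\sqrt{(p+h)/p}$, delete the last $h$ features, and add noise of variance $\sigma^2-h/p$.

Given the signals and labels, the deleted part is independent Gaussian noise across samples, with variances distributed as $\chi_h^2/p$. Replacing these variances by $h/p$ costs a divergence of at most $-\frac n2\mathbb E\log(\chi^2_h/h)\le n/h$. For $n\le c_L(1+\sigma^2)p$, Theorem 1 in dimension $p+h$ and Pinsker's inequality therefore bound the total variation by $1/4$, which suffices.

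For the $n^{-1/2}$ bound in MLR, reveal the labels. The divergence is then at most $Cn|\alpha-\alpha'|^2$. For MAR, compare $b=0$ with $b=t\mathbf 1$, whose divergence is at most $nt^2/(2\sigma^2)$.

**Tools for the upper bounds.** Let $\Sigma=B^\top B$. Since $\mathbb E|\Sigma-I|^2=L(L+1)/p$, we have $|\Sigma-I|\le10L/\sqrt p$ with probability at least $0.98$. We condition on any such $B$. Constants are chosen so that each estimator below succeeds with conditional probability at least $0.9$.

Newton's identities and Ostrowski's bound on the perturbation of roots (Bhatia, 1997, Section VIII.2) give
$$\operatorname{dist}(a,a')\le C\max_{k\le L}|\pi_k(a)-\pi_k(a')|^{1/L},\qquad a,a'\in[-1,1]^L.\tag{18}$$
We also use a standard compactness argument.

**Lemma 10.** *Let $\mathcal K\subset\mathbb R^d$ be compact and invariant under a finite group of linear isometries. Let $f_1,f_2,\dots$ be invariant $C^1$ functions near $\mathcal K$. Suppose that (a) they separate the orbits in $\mathcal K$, and (b) their gradients span $\mathbb R^d$ at each point of $\mathcal K$. Then for some $J$ and all $y,y'\in\mathcal K$,*
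$$\min_g|y-gy'|\le J\max_{j\le J}|f_j(y)-f_j(y')| .$$

*Proof.* Otherwise, choose for each $J$ a violating pair, with representatives attaining the minimum. Pass to a subsequence along which both points and their normalized difference converge. By (a), the limits lie in one orbit, so the difference tends to zero. Its limiting direction is orthogonal to every gradient, contradicting (b). $\square$

Thus, if each $f_j$ can be estimated with error $O(n^{-1/2})$, a minimum-distance fit over $\mathcal K$ has error of the same order.

**MAR with $n\le\delta_+p$.** For $y\in\mathbb R^L$, let $\mathsf C(y)$ be the companion matrix of the monic polynomial whose roots have power sums $y_1,\dots,y_L$. Define
$$F(t,y)=\det\Phi(tI-\mathsf C(y)).$$
When $y=(\pi_k(b))_{k\le L}$, this equals $\prod_l\Phi(t-b_l)$. The entire function $\Phi$ is bounded on horizontal strips. So $F$ and its $y$-derivatives are bounded uniformly in $t\in\mathbb R$, locally in $y$.

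Apply Lemma 10, with the trivial group, to the power sums of $\{|b|\le1\}$ and the functions $\mathbb EF(t-\omega,y)$ for rational $t$. Gaussian convolution is injective on bounded continuous functions, so it suffices to check (a) and (b) for $F$.

Let $h=\log\Phi$. As $t\to\infty$, we have $h^{(j)}(t-a)\sim(-t)^{j-1}\phi(t-a)$. These functions are therefore linearly independent over distinct pairs $(j,a)$. Since $\log F=\sum_lh(t-b_l)$, this proves (a).

The derivative of $\log F$ in a direction $\dot y\ne0$ is $-\operatorname{tr}[h'(tI-\mathsf C)\dot{\mathsf C}]$. The functional $f\mapsto\operatorname{tr}[f(\mathsf C)\dot{\mathsf C}]$ is a linear combination of values and derivatives of $f$ at the $b_l$. It is nonzero, because it sends $z^{k-1}$ to $\dot y_k/k$. The same linear independence proves (b).

Given $B$, the distribution function of $Y_i$ is within $\operatorname{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le C/\sqrt p$ of $\mathbb EF(t-\omega,y)$. The empirical distribution function thus yields the power sums with error $O(n^{-1/2})$. By (18), it yields $b$ with error $O(n^{-1/(2L)})$.

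**MLR with $n\le\delta_+p$.** The bound is trivial for $n<L$. Otherwise, form $L$ groups of $\lfloor n/L\rfloor$ samples. For $j<L$, let $v_j$ be the average of $Y_ix_i$ over group $j$. Then
$$\mathbb Ev_j=B\alpha,\qquad\mathbb E|v_j|^2\le C(1+p/n),\qquad\operatorname{Var}(v_j^\top\beta^{(l)})\le C/n .$$
For $2\le k\le L$, let $\hat\pi_k$ be the average over the last group of
$$\frac{(-Y_i)^{k-1}}{(k-1)!}\cdot\frac{\partial_{v_1}\cdots\partial_{v_{k-1}}\phi_{I_p}(x_i)}{\phi_{I_p}(x_i)} .$$
By integration by parts, its mean given the $v_j$ is $\sum_l\alpha_l\prod_{j<k}v_j^\top\beta^{(l)}$. Its conditional variance is at most $Cn^{-1}\prod_{j<k}|v_j|^2$.

By independence of the groups, the conditional mean has variance $O(1/n)$ and expectation $\sum_l\alpha_l(\Sigma\alpha)_l^{k-1}=\pi_k(\alpha)+O(p^{-1/2})$. Hence
$$\mathbb E(\hat\pi_k-\pi_k(\alpha))^2\le\frac Cn\Big(1+\frac pn\Big)^{L-1}+\frac Cp\le C\,\frac{p^{L-1}}{n^L}.$$
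Fit a probability vector to these power sums and apply (18).

**Both models with $n\ge\delta_+p$.** We first reduce the dimension, using spectral matrices like those of Yi et al. (2016) and Ghosh et al. (2022). Let $\mathcal T=Y$ for MAR and $\mathcal T=Y^2$ for MLR, and set
$$H=\mathbb E[\mathcal Tx]\,\mathbb E[\mathcal Tx]^\top+\mathbb E[\mathcal T(xx^\top-I)].$$
For MLR, Stein's lemma gives $H=2B\operatorname{diag}(\alpha)B^\top$. For MAR, it gives $H=B(\nabla f\nabla f^\top+\nabla^2f)B^\top$, where $f(b)=\mathbb E\max_l(x^\top\beta^{(l)}+b_l)$. Here $\nabla f$ is a probability vector, and $\nabla^2f$ has zero row sums and strictly negative off-diagonal entries. The middle matrix is therefore positive definite.

By compactness, the $L$ nonzero eigenvalues of $H$ are bounded below in both models. Clipping $\mathcal T$ at a large constant preserves this property and keeps the range of $H$ equal to that of $B$. By Bernstein's inequality and a net argument, the clipped empirical matrix from half of the samples has operator-norm error $O(\sqrt{p/n})$. For large $\delta_+$, the Davis–Kahan theorem shows that the matrix $U$ of its top $L$ eigenvectors satisfies $s_{\min}(U^\top B)\ge1/2$.

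On the other half, replace $x$ by $u=(U^\top x+\gamma)/\sqrt2$, with independent $\gamma\sim\mathcal N(0,I_L)$. Then $u\sim\mathcal N(0,I_L)$ and
$$B^\top x=R^\top u+W,\qquad R=U^\top B/\sqrt2,\qquad W\sim\mathcal N(0,V),\quad V=\Sigma-R^\top R,$$
with $W$ independent of $u$. The singular values of $R$ and $V$ lie in $[1/4,2]$. It remains to verify Lemma 10 for this fixed-dimensional model, modulo relabeling. Write $r_l$ for the columns of $R$.

*For MLR*, use the Hermite moment tensors (Anandkumar et al., 2014; Sedghi et al., 2016)
$$T_k=\mathbb E[Y^k\mathrm{He}_k(u)]/k!=\sum_l\alpha_lr_l^{\otimes k},\qquad k=2,3,$$
as functions of $(R,\alpha)$. The characteristic polynomial of $T_3(v,\cdot,\cdot)T_2^{-1}$ is $\prod_l(t-r_l^\top v)$. It determines the set $\{r_l\}$, and $T_2$ then determines $\alpha$. This proves (a).

For (b), use coordinates in which $r_l=e_l$. If $\dot T_2=\dot T_3=0$, the $(l,l,j)$ entries of $\dot T_3$ give $\dot r_{l,j}=0$ for $j\neq l$. The diagonal entries give $\dot\alpha_l+2\alpha_l\dot r_{l,l}=\dot\alpha_l+3\alpha_l\dot r_{l,l}=0$. So the tangent vector vanishes.

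*For MAR*, use $\mathbb E[Y^j\mathbf 1\{u\in Q\}]$, for $j=1,2$ and rational boxes $Q$, as functions of $(R,b,V)$. It suffices to check (a) and (b) for $F_j(R^\top u+b,V)$, where $F_j(s,V)=\mathbb E(\max_l(s_l+W_l))^j$. As $t\to\infty$,
$$F_1(s+te_l,V)\approx t+s_l,\qquad F_2(s+te_l,V)\approx(t+s_l)^2+V_{ll},$$
$$F_1(te_k+te_l,V)\approx t+\sqrt{(V_{kk}+V_{ll}-2V_{kl})/(2\pi)}\qquad(k\ne l).\tag{19}$$
By Gaussian tail bounds, the errors and their first derivatives in $(s,V)$ are $O(e^{-ct^2})$, locally uniformly.

The limit of $F_1(tR^\top u+b,V)/t$ is $\max_lr_l^\top u$. It determines the set $\{r_l\}$, since these vectors are linearly independent. As $R$ is invertible, (19) then determines $b$ and $V$. This proves (a).

For (b), write $\dot R^\top u+\dot b$ as an affine function $a(s)$ of $s=R^\top u+b$. Suppose that $\nabla_sF_j\cdot a(s)+\partial_VF_j[\dot V]=0$ for all $s$ and $j=1,2$. The first expansion in (19) gives $a_l(s+te_l)\to0$ for every $s$, so $a_l\equiv0$. Hence $\dot R=0$ and $\dot b=0$. The other two expansions give $\dot V=0$.

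All the moments used have empirical errors $O(n^{-1/2})$. Lemma 10 completes the proof. $\square$

## References

- A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborová. The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, 2018.
- A. Balanov, T. Bendory and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.
- A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.*, 2023.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
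- L. Defilippis, F. Krzakala, B. Loureiro and A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896, 2026.
- L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- Z. Fan, Y. Shen, H. Wang and Y. Wu. Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771, 2026.
- A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. *IEEE Trans. Inf. Theory*, 2022.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- U. Kamilov, S. Rangan, A. Fletcher and M. Unser. Approximate message passing with consistent parameter estimation and applications to sparse learning. *IEEE Trans. Inf. Theory*, 2014.
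- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- S. Lee and N. Deb. Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842, 2026.
- G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.
- G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
- C. Rush, F. Skerman, A. Wein and D. Yang. Is it easier to count communities than find them? *ITCS*, 2023.
- H. Sedghi, M. Janzamin and A. Anandkumar. Provable tensor methods for learning mixtures of generalized linear models. *AISTATS*, 2016.
- A. Skeja, D. Gutiérrez Espinoza, F. Skerman and A. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266, 2026.
- M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.
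- N. Tan and R. Venkataramanan. Mixed regression via approximate message passing. arXiv:2304.02229, 2023.
- J. Vila and P. Schniter. Expectation-maximization Gaussian-mixture approximate message passing. *IEEE Trans. Signal Process.*, 2013.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- X. Yi, C. Caramanis and S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749, 2016.
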